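# Deterministic Collapse by Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the optimal-simplicity theorem of Samuelson and Steiner (2024). An agent chooses a generative and a recognition model on a finite space to minimize their Kullback-Leibler divergence. Her generative distribution of the latent variables is unrestricted. Her recognition model must factorize along a directed acyclic graph or be a deterministic simplification of such a model. The theorem states that, in some solution, the latent variables outside the Markov boundary of the observable variable are a function of those inside it. Our proof multiplies both models by one random weight, which cancels from their likelihood ratio, and uses only the inequality $\ln t\le t-1$.

## 1 Introduction

We consider an agent who explains her data with latent variables. She holds one model of how the data arise and another of how to infer the latent variables from the data, and she wants the two to agree as closely as her constraints allow.

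For example, a physician may see a symptom $x$ and reason about a disease $z_1$ and an exposure $z_2$. She accepts that both can affect the symptom. When diagnosing, however, she infers the disease from the symptom, and then infers the exposure from the disease alone. Samuelson and Steiner (2024) show that if she may posit any population distribution of $(z_1,z_2)$, then she loses nothing by tying each disease to a single exposure. Their central result, Proposition 4, extends this *deterministic collapse* to general graphs, provided that the collapsed recognition models are feasible.

Their proof has three stages. It first shows that the two optimal models have the same latent margin, a property called rational expectations (their Proposition 5). It then rewrites the problem in terms of posteriors and their entropies (their Lemma 1). Finally, it builds the deterministic relationship by solving an auxiliary maximization for each value of the Markov boundary.

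We replace the three stages with one average. Draw an exposure for each disease from the physician's own recognition model. In both models, delete the exposures that were not drawn, divide the surviving probabilities by the chance of being drawn, and normalize. The likelihood ratio changes only by a normalizing constant, so the average divergence can be bounded in a line. The proof uses neither rational expectations, nor the chain rule for divergence, nor an auxiliary maximization. It also shows that, starting from a solution, *every* outcome of the draw is a solution.

Section 2 states the problem, with the same assumptions as the original theorem. Section 3 gives the entire proof. Section 4 applies the argument to Rényi divergences of order above one, for which rational expectations can fail. Section 5 discusses earlier work, and Section 6 concludes.

## 2 The Agent's Problem

### 2.1 Two Models

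The observable variable $x$ and the latent variables $z=(z_1,\dots,z_K)$ range over finite sets $X$ and $Z=Z_1\times\dots\times Z_K$. The true distribution of $x$ is $q_0$. The agent chooses a *generative model* $p$ and a *recognition model* $q$, both in $\Delta(X\times Z)$, to solve

$$
\begin{aligned}
\min_{p,q}\quad & \mathrm{KL}(q\parallel p)=\sum_{(x,z):\,q(x,z)>0} q(x,z)\ln\frac{q(x,z)}{p(x,z)}\\
\text{s.t.}\quad & p\in\mathcal P,\qquad q\in\mathcal Q,\qquad q(x)=q_0(x).
\end{aligned}
\tag{1}
$$

Margins and conditionals are identified by their arguments. We maintain the standing assumptions of Samuelson and Steiner: $\mathcal P$ and $\mathcal Q$ are compact, and some feasible pair has finite divergence. The divergence is lower semicontinuous, so a solution exists.[^1] Since its value is finite, every solution has $p(x,z)>0$ wherever $q(x,z)>0$.

### 2.2 Constraints

The agent may be restricted in her view of how $z$ produces $x$, but not in her view of how $z$ is distributed.

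**Definition 1.** *The set $\mathcal P$ has* unconstrained margin *if, for some set $\tilde{\mathcal P}\subseteq\Delta(X)^Z$ of conditional distributions,*

$$
\mathcal P=\big\{r(z)\,k(x\mid z): r\in\Delta(Z),\ k\in\tilde{\mathcal P}\big\}.
$$

Next, fix a directed acyclic graph (DAG) whose nodes are the components of $y=(x,z_1,\dots,z_K)$. A model is *consistent* with the DAG if

$$
q(y)=\prod_i q\big(y_i\mid y_{R(i)}\big),
\tag{2}
$$

where $R(i)$ is the set of parents of node $i$. The *Markov boundary* of $x$ comprises its parents, its children, and its children's other parents. We write $z=(b,c)$, where $b$ lists the variables in the boundary and $c$ lists the rest.

**Definition 2.** *For a function $d$ from values of $b$ to values of $c$, the corresponding* simplification *of a recognition model $q$ is*

$$
q^d(x,b,c)=q(x,b)\,\mathbf 1\{c=d(b)\}.
\tag{3}
$$

*The set $\mathcal Q$ is* generated by the DAG *if it consists of the consistent models and all their simplifications.*

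The models $q^d$ are exactly those that Samuelson and Steiner call simpler than $q$.

## 3 Deterministic Collapse

The physician's problem illustrates both the statement and the proof.

**Example 1** (chain)**.** For the DAG $x\to z_1\to z_2$, we have $b=z_1$ and $c=z_2$. Every simplification factorizes as $q(x)\,q(z_1\mid x)\,\mathbf 1\{z_2=d(z_1)\}$, so $\mathcal Q$ is just the set of consistent models.

Suppose that the physician attributes some disease to two exposures, with probabilities $1/3$ and $2/3$. With probability $1/3$, we triple the mass on the first and delete the second. With probability $2/3$, we multiply the mass on the second by $3/2$ and delete the first. Either outcome leaves a single exposure, and each mass is unchanged on average. ▲

The first conclusion below is Proposition 4 of Samuelson and Steiner. For the chain, it is their Proposition 3.

**Proposition 1** (deterministic collapse)**.** *Let $\mathcal P$ have unconstrained margin and let $\mathcal Q$ be generated by a DAG. Then there are a function $d$ and a solution of (1) such that $c=d(b)$ almost surely under both models.*

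*Moreover, given any solution $(p,q)$, one can take $d$ to be any function with $q(d(b)\mid b)>0$ whenever $q(b)>0$.*

*Proof.* Fix a solution $(p,q)$. The model $q$ has the form $f(x,b)\,g(b,c)$. This is explicit in (3), and in (2) we let $f$ collect the factors of $x$ and of its children. Hence $q(c\mid x,b)$, where defined, does not depend on $x$, and so

$$
q(x,b,c)=q(x,b)\,q(c\mid b)\qquad\text{whenever } q(b)>0.
\tag{4}
$$

For each $b$ with $q(b)>0$, independently draw $d(b)$ from $q(\cdot\mid b)$. Fix $d$ arbitrarily elsewhere. Define

$$
w_d(b,c)=\frac{\mathbf 1\{c=d(b)\}}{q(c\mid b)}\quad\text{if } q(b,c)>0,
\qquad w_d(b,c)=0\quad\text{otherwise.}
$$

The mean of $w_d(z)$ over the draw is $1$ if $q(z)>0$ and $0$ otherwise. By (4), $w_d\,q=q^d$. Apply the same weight to $p$:

$$
p^d=\frac{w_d\,p}{m_d},\qquad m_d=\sum_z w_d(z)\,p(z).
$$

Here $m_d>0$ because $p$ is positive wherever $q$ is, and $\mathrm E_d\,m_d\le\sum_z p(z)=1$.

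Both $p^d$ and $q^d$ vanish unless $c=d(b)$, and the pair is feasible. Indeed, $p^d\in\mathcal P$ because the weight changes only the latent margin. The model $q^d$ retains the $(x,b)$-margin of $q$, which is that of some consistent model, so $q^d\in\mathcal Q$ and $q^d(x)=q_0(x)$.

On the support of $q^d$ the weight cancels, leaving $q^d/p^d=m_d\,q/p$. Summing over the support of $q$ and using $\ln m_d\le m_d-1$, we obtain

$$
\mathrm E_d\,\mathrm{KL}\big(q^d\parallel p^d\big)
=\mathrm E_d\Big[\sum w_d\,q\ln\frac qp+\ln m_d\Big]
=\mathrm{KL}(q\parallel p)+\mathrm E_d\ln m_d
\le \mathrm{KL}(q\parallel p).
\tag{5}
$$

No feasible pair has divergence below $\mathrm{KL}(q\parallel p)$. Thus $(p^d,q^d)$ is a solution for every $d$ drawn with positive probability. □

## 4 Beyond Rational Expectations

Nothing in this section is needed for Proposition 1. Its purpose is to show that the argument does not rely on rational expectations even implicitly, since it works where that property is false.

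For $\alpha>1$, the Rényi divergence is

$$
\mathrm D_\alpha(q\parallel p)=\frac1{\alpha-1}\ln\sum q^\alpha p^{1-\alpha},
$$

with the sum taken over the support of $q$. It is lower semicontinuous, and it is finite exactly when $\mathrm{KL}(q\parallel p)$ is finite.

**Proposition 2** (Rényi collapse)**.** *Under the assumptions of Proposition 1, both of its conclusions hold when $\mathrm{KL}$ in (1) is replaced by $\mathrm D_\alpha$ with $1<\alpha<\infty$.*

*Proof.* Only (5) changes. By the same cancellation and the concavity of the logarithm,

$$
\mathrm E_d\,\mathrm D_\alpha\big(q^d\parallel p^d\big)
=\mathrm E_d\Big[\frac1{\alpha-1}\ln\sum w_d\,q^\alpha p^{1-\alpha}+\ln m_d\Big]
\le \mathrm D_\alpha(q\parallel p).\qquad\square
$$

**Example 2** (unequal margins)**.** Let $\alpha=2$, $X=\{1,2,3\}$ and $Z=\{1,2\}$, with the DAG $x\to z$. Let $q_0=(\frac12,\frac12,0)$, and let the only element of $\tilde{\mathcal P}$ be given by

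$$
k(\cdot\mid1)=(1,0,0),\qquad k(\cdot\mid2)=\big(0,\tfrac12,\tfrac12\big).
$$

Finite divergence forces $z=x$ under $q$, so $q(z=1)=\frac12$. Writing $t=p(z=1)$, the objective is

$$
\ln\Big(\frac1{4t}+\frac1{2(1-t)}\Big),
$$

whose unique minimizer is $t=\sqrt2-1$. The optimal models therefore violate the rational-expectations condition $p(z)=q(z)$. ▲

## 5 Literature

Problem (1) is the variational autoencoder of Kingma and Welling (2013). Its behavioral reading, the constraints of Section 2.2, and the collapse theorem are due to Samuelson and Steiner (2024), whose proof is the only earlier one we know. We share with that proof the simplifications (3), their feasibility, and the conditional independence (4), which is a standard property of the Markov boundary (Pearl, 1988). We differ in how we choose $d$, how we modify the generative model, and how we compare divergences.

The devices we use are classical. Replacing a conditional distribution with a lottery over functions is the passage from behavior strategies to mixed strategies in Kuhn (1953). Dividing each retained term by its probability of being retained is the weighting of Horvitz and Thompson (1952). The bound $\ln t\le t-1$ is the usual route to the nonnegativity of divergence.

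The closest technique we know is the perturbation method of Gohari and Anantharam (2012). They shrink the support of an auxiliary variable by multiplying a joint distribution by a function of that variable while preserving a given margin. We apply such a multiplier to both arguments of a divergence, so that it drops out of their ratio.

In machine learning, Zhao, Song, and Ermon (2017) find a related redundancy: when a Markov hierarchical autoencoder fits perfectly and an ergodicity condition holds, its bottom layer suffices to reproduce the data distribution. Li and Turner (2016) develop variational inference with Rényi divergences. Samuelson and Steiner suggest studying other divergences in their framework, and Proposition 2 does so for one result and one family.

## 6 Discussion

The proof gives each assumption a single task. The DAG ensures that simplifying the recognition model amounts to multiplying it by a function of the latent variables alone. The definition of $\mathcal Q$ makes the simplified model feasible. The unconstrained margin lets the generative model absorb the same multiplier. A stochastic recognition model is then an average of simplified ones that, with their reweighted generative partners, fit at least as well on average.

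[^1]: Set $s\ln(s/t)$ equal to $0$ when $s=0$ and to $+\infty$ when $s>0=t$. This extended-valued function is continuous on $[0,1]^2$ away from the origin. It is lower semicontinuous at the origin because it is at least $s\ln s$.
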